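# The small-time profile of exact-score diffusion models: the sharp exponent min(ε, 1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zuazua proved that a diffusion model guided by the exact score concentrates on the support of compactly supported data. We determine the shape of the generated law during this concentration. For the exact score, any viscosity $\epsilon>0$, any data distribution and any initialization, the solution of the backward Fokker–Planck equation is asymptotic in $L^1$, as $t\to0$, to the heat flow of its own limit.

If the initialization has finite entropy relative to the noised data, the relative entropy between these two laws is $O(t^{\min(\epsilon,1/\epsilon)})$. The constant is explicit and depends on the data and the dimension only through the initial relative entropy. In this class the exponent is optimal for every $\epsilon>0$. The same exponent governs the remainder in the $\sqrt t$ Wasserstein concentration estimate and the accuracy with which the generated law copies the data at small scales. The proof rests on an entropy inequality in which the heat flow is run with a modified clock.

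## 1. Introduction

A diffusion model [10, 17] blurs a data distribution $u_0$ with the heat flow $u(t)=G_t*u_0$ and then runs a stochastic differential equation backward in time [2]. The drift is a multiple of the score $\nabla\log u$, and the amount of noise is set by a viscosity $\epsilon\ge0$. Since $u(T)$ is unknown, the backward process starts from another law $v_T$. Its law $v(t)$ therefore differs from $u(t)$ even when the score is exact.

Liu and Zuazua [13, Thm. 3.4] showed that $v(t)$ nevertheless concentrates on $\operatorname{supp}u_0$. They assume compactly supported data and a positive initial density with finite entropy and second moment. Their revised paper [14, Thm. 3.1] adds that $v(t)$ has a limit $v_0$ and that $W_2(v(t),v_0)\le C_T\sqrt t$.

These results place the generated mass in a layer of width $\sqrt t$ around the data. They do not describe the law inside the layer, which is what an early-stopped sampler returns. The entropy inequality behind them also gives no rate for the convergence of the entropy itself.

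We settle both points for $\epsilon>0$ and arbitrary data. Our main estimate is

$$
\mathrm{KL}\big(v(t)\,\|\,G_t*v_0\big)\le \frac{e(1+\epsilon)^2}{4\epsilon}\Big(\frac tT\Big)^{\min(\epsilon,1/\epsilon)}\mathrm{KL}\big(v_T\,\|\,u(T)\big),
$$

and its exponent cannot be increased. Noise improves the worst-case rate up to $\epsilon=1$ and degrades it beyond that value.

### 1.1. Organization

Section 2 fixes the setting and explains the method. Section 3 states the theorems and compares them with earlier work. Section 4 draws consequences for early stopping. The proofs are in Section 5, and Section 6 lists open questions.

## 2. Preliminaries and overview of the results

### 2.1. The model and the main idea

Let $u_0,v_T\in\mathcal P(\mathbb R^d)$, $T>0$ and $S=\operatorname{supp}u_0$. Set

$$
G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad G_0=\delta_0,\qquad u(t)=G_t*u_0,\qquad s=\nabla\log u .
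$$

The generative process is

$$
X_t=X_T+(1+\epsilon)\int_t^T s(X_\sigma,\sigma)\,d\sigma+\sqrt{2\epsilon}\,B_{T-t},\qquad X_T\sim v_T, \tag{2.1}
$$

where $B$ is a Brownian motion independent of $X_T$. It is well defined on $(0,T]$ by Lemma 5.1. Its law $v(t)$ solves the backward Fokker–Planck equation

$$
\partial_tv+\epsilon\Delta v-(1+\epsilon)\operatorname{div}(sv)=0. \tag{2.2}
$$

Unless stated otherwise, $\epsilon>0$. We write

$$
\theta=\min\Big(\epsilon,\frac1\epsilon\Big),\qquad \mu=\frac{(1+\epsilon)^2}{4\epsilon}=\frac{(1+\theta)^2}{4\theta},\qquad K(t)=\mathrm{KL}(v(t)\,\|\,u(t)).
$$

Relative entropy is jointly convex, jointly lower semicontinuous for narrow convergence, and nonincreasing under Markov kernels (data processing). Its variational formula gives, for Borel sets $A$ and $\lambda>0$,

$$
\lambda\,\rho(A)\le \mathrm{KL}(\rho\,\|\,\nu)+(e^\lambda-1)\,\nu(A). \tag{2.3}
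$$

The distance $W_2\in[0,\infty]$ is defined by couplings, with no moment assumption. It is also narrowly lower semicontinuous.

Our starting point is that, with $h=v/u$, equation (2.2) is a perturbed *forward* heat equation:

$$
\partial_tv=\Delta v-(1+\epsilon)\operatorname{div}(u\nabla h). \tag{2.4}
$$

The size of the perturbation is controlled by the dissipation $K'$. We add noise to $v(t)$ so that its noise level becomes $r(t)\ge t$, and compare the result with $u(r(t))$. If the clock $r$ is increasing and fixes $t_1$ and $t_2$, this gives

$$
\int_{t_1}^{t_2}K'(t)\,dt\le\mu\int_{t_1}^{t_2}\frac{K'(t)}{r'(t)}\,dt . \tag{2.5}
$$

Since $r'$ may be large near $t_1$, the dissipation cannot accumulate there. A power-law clock turns this observation into the exponent $\theta$.

### 2.2. Novelty of the present work

- *Asymptotic profile.* Concentration on the support is strengthened to an $L^1$ description of $v(t)$, for all $u_0$ and $v_T$.
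- *A universal rate.* The single hypothesis $K(T)<\infty$ gives an explicit rate. No functional inequality, moment bound or geometric condition is imposed on the data.
- *Optimality.* One-dimensional examples show that both branches of $\min(\epsilon,1/\epsilon)$ are necessary under that hypothesis.

## 3. Asymptotic profile and concentration

### 3.1. The profile and its rate

**Theorem 3.1 (Asymptotic profile).** *Let $\epsilon>0$ and $u_0,v_T\in\mathcal P(\mathbb R^d)$. As $t\to0^+$, $v(t)$ converges narrowly to a probability measure $v_0$ equivalent to $u_0$. In particular $\operatorname{supp}v_0=S$. Moreover,*

$$
\lim_{t\to0^+}\|v(t)-G_t*v_0\|_{L^1}=0 . \tag{3.1}
$$

Put $K(0)=\mathrm{KL}(v_0\|u_0)$. The following is our main result.

**Theorem 3.2 (Sharp rate).** *Let $\epsilon>0$, $u_0\in\mathcal P(\mathbb R^d)$ and $K(T)<\infty$. Define*

$$
\omega(t)=e\,\Big(\frac tT\Big)^{\theta}\big(K(T)-K(0)\big).
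$$

*Then, for $0<t<T$,*

$$
0\le K(t)-K(0)\le\omega(t), \tag{3.2}
$$

$$
\mathrm{KL}\big(v(t)\,\|\,G_t*v_0\big)\le\mu\,\omega(t), \tag{3.3}
$$

$$
W_2^2\big(v(t),G_t*v_0\big)\le4\mu\,t\,\omega(t). \tag{3.4}
$$

*For $0<t<T/2$, one also has*

$$
\Lambda(t):=\mathrm{KL}(v_0\,\|\,u_0)-\mathrm{KL}(G_t*v_0\,\|\,G_t*u_0)\le4\mu\,\omega(t). \tag{3.5}
$$

**Remark 3.3 (The hypotheses).** Assumption A of [13] implies $K(T)<\infty$; see [13, Lem. 5.2]. For the usual choice $v_T=G_T$, convexity gives $K(T)\le\frac1{4T}\int|y|^2du_0(y)$.

The restriction $\epsilon>0$ is necessary. If $\epsilon=0$ and $u_0=\delta_0$, then $X_t=\sqrt{t/T}\,X_T$, and the norm in (3.1) equals $\|v_T-G_T\|_{L^1}$ for all $t$.

**Remark 3.4 (Local imitation).** For $\rho\in\mathcal P(\mathbb R^d)$, let $\rho^{x,t}$ be the probability measure proportional to $G_t(x-y)\rho(dy)$. This is $\rho$ seen through a Gaussian window of width $\sqrt{2t}$ at $x$. By the chain rule for entropy,

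$$
\Lambda(t)=\int\mathrm{KL}\big(v_0^{x,t}\,\|\,u_0^{x,t}\big)\,(G_t*v_0)(x)\,dx . \tag{3.6}
$$

Combine this with (3.5) and Pinsker's inequality. In a window of width $\ell$, the generated law and the data law differ on average by $O(\ell^\theta)$ in total variation, even if their global weights are very different.

### 3.2. Optimality of the exponent

**Theorem 3.5 (Optimality).** *Let $\epsilon>0$ and $d=1$.*

(i) *Let $\theta'>\theta$. None of (3.2)–(3.5) holds for all data with $\omega(t)$ replaced by $C(t/T)^{\theta'}K(T)$, where $C$ depends only on $\epsilon$ and $\theta'$. This remains so if $v_T$ is required to be Gaussian.*

(ii) *For $T=1$ there is a single pair $(u_0,v_T)$ with $K(T)<\infty$ such that*

$$
\limsup_{t\to0^+}\,t^{-\theta'}\,\mathrm{KL}\big(v(t)\,\|\,G_t*v_0\big)=\infty\qquad\text{for all }\theta'>\theta .
$$

**Remark 3.6 (The two mechanisms).** For $\epsilon\le1$, the obstruction is an initial offset that relaxes slowly. For $\epsilon>1$, the sample slides down an ever steeper slope of the potential $-\log u_0$, which postpones dissipation to small times. When $\epsilon>1$, the data in (i) are compactly supported, while those in (ii) are not.

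### 3.3. Square-integrable initializations

The loss for $\epsilon>1$ disappears from the $L^1$ rate if the initial mismatch is measured more strongly.

**Theorem 3.7 (Rate under a $\chi^2$ bound).** *Let $\epsilon\ge1$, let $u_0$ have compact support, and let $v_T=h_Tu(T)$ with $Q_T:=\int(h_T-1)^2u(T)\,dx<\infty$. Then*

$$
\|v(t)-G_t*v_0\|_{L^1}^2\le\mu\,\frac tT\,Q_T,\qquad0<t<T .
$$

This applies to $v_T=G_T$. However, $Q_T\ge e^{K(T)}-1$, so the constant is at least exponential in the initial entropy.

### 3.4. Related work and our contribution

#### 3.4.1. State of the art

Sampling bounds such as [6] compare $v$ with $u$ and make $K(T)$ small by taking $T$ large. Schaeffer, Rosa and Valle [16] study how the viscosity contracts this error by means of logarithmic Sobolev inequalities.

At a fixed horizon, Pidstrigach [15] showed for the standard reverse diffusion that the endpoint exists and that equivalent initial laws give equivalent endpoint laws.

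The closest result is [14, Thm. 3.1], which covers all $\epsilon\ge0$. Under the assumptions recalled in the introduction, it gives $v_0\ll u_0$ and

$$
W_2(v(t),v_0)\le\Big(2\sqrt{2K(T)+d\log2}+\sqrt{\epsilon K(T)}\Big)\sqrt t . \tag{3.7}
$$

The same paper computes $v/u$ explicitly when $\epsilon=1$.

Two recent works treat inexact scores and arbitrary initializations. Alieva, Iyer, Novikov and Ryzhik [1] obtain the almost sure rate $\sqrt{t|\log t|}$ for $\epsilon\ge1$ and nondegenerate data on a compact $C^2$ manifold. Liao [12] proves convergence to a training point for finite data and the standard sampler.

#### 3.4.2. Comparison and novelty

The existence and equivalence statements in Theorem 3.1 extend those of [14, 15]. The new content is the profile (3.1), its rate, and the optimality of that rate. The concentration theorems of [1, 12, 13, 14] bound the distance to the support or to the endpoint, whereas ours identify the law at the scale of that distance. Unlike [1, 12], we treat only the exact score.

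For $\epsilon=1$, estimate (3.2) can also be deduced from the classical martingale property of Föllmer's drift [8]. That argument is specific to this viscosity.

Several ingredients are borrowed.

- The dissipation identity is [13, Lem. 5.3]; we reprove it for arbitrary data.
- Lemma 5.3 below is the usual entropy comparison for two Fokker–Planck equations [5].
- Varying the speed of an interpolation along the heat flow is a familiar device for Harnack inequalities [4].
- The passage from (2.5) to a power law is modeled on the self-improvement of reverse Hölder inequalities [7, 9].
- Theorem 3.7 uses a Bakry–Émery computation [3].

We are not aware of an earlier appearance of (2.5), or of the exponent $1/\epsilon$ in this problem.

## 4. From concentration to early stopping

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, for $0<t<T$ and $z>0$,*

$$
W_2(v(t),v_0)\le\Big(\sqrt{2d}+2\sqrt{\mu\,\omega(t)}\Big)\sqrt t, \tag{4.1}
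$$

$$
\mathbb P\Big(\operatorname{dist}(X_t,S)>\sqrt{2t}\,(\sqrt d+z)\Big)\le2e^{-z^2/2}+\mu\,\omega(t). \tag{4.2}
$$

*Proof.* The measure $G_t*v_0$ is the law of $Y+\sqrt{2t}\,Z$, where $Y\sim v_0$ lies in $S$ and $Z$ is an independent standard Gaussian. So (4.1) follows from (3.4). For (4.2), combine $\mathbb P(|Z|>\sqrt d+z)\le e^{-z^2/2}$ with (3.3) and with (2.3) for $\lambda=1$. ∎

In contrast with (3.7), the leading constant in (4.1) involves neither the initialization nor the viscosity. It is attained for $u_0=\delta_0$ and $v_T=G_T$.

Suppose now that $S=\{y_1,\dots,y_n\}$. Then $G_t*v_0=\sum_iq_iG_t(\cdot-y_i)$ with all $q_i>0$. An early-stopped sampler therefore returns a weighted kernel density estimate, up to the error (3.3). The comparison with kernel estimation was made in [11] for large $T$. Here $T$ is fixed, and the bound does not involve the number of points or their separation.

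For finite $S$ and any $v_T$, (3.1) also shows that $\operatorname{dist}(X_t,S)/\sqrt{2t}$ converges in law to $|Z|$. This answers the question on stochastic rates in [13, Rem. 3.13]. For fixed $\epsilon>0$ and $C>0$, the probability of being farther than $C\sqrt t$ from the data tends to $\mathbb P(|Z|>C/\sqrt2)$, which is positive.

## 5. Proofs of main results

### 5.1. Proof of Theorems 3.1 and 3.2

We use the superposition principle [18, Thm. 2.5] in the following form. Let $a>0$ be constant, and let a narrowly continuous curve of probability measures solve $\partial_t\rho=a\Delta\rho-\operatorname{div}(b\rho)$ on a compact time interval, with $\iint|b|\,d\rho\,dt<\infty$. Then $\rho$ is the family of marginals of a weak solution of $dY=b\,dt+\sqrt{2a}\,dB$.

Call $v_T$ *regular* if $M^{-1}u(T)\le v_T\le Mu(T)$ for some $M$. The next three lemmas are proved in Section 5.4.

**Lemma 5.1 (Well-posedness).** *Let $u_0\in\mathcal P(\mathbb R^d)$.*

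(i) *The score is smooth and has linear growth in $x$, locally uniformly in $t>0$. Moreover $\int|s|^2u\,dx\le d/(2t)$.*

(ii) *Equation (2.1) has a unique solution, and $v_T\mapsto v(t)$ is given by a Markov kernel. Every narrowly continuous probability solution of (2.2) bounded by a multiple of $u$ is the law of (2.1). In particular, the kernel maps $u(T)$ to $u(t)$.*

(iii) *For $t<T$, $v(t)$ is equivalent to Lebesgue measure. Its density is smooth on $\mathbb R^d\times(0,T)$, and $v\in C((0,T);L^1)$.*

**Lemma 5.2 (Dissipation).** *If $v_T$ is regular, then $M^{-1}\le h\le M$, and $K$ is locally absolutely continuous on $(0,T)$ with*

$$
K'(t)=\epsilon I(t),\qquad I(t):=\int\frac{|u\nabla h|^2}{v}\,dx .
$$

**Lemma 5.3 (Comparison with a heat flow).** *Let $\rho,w\in C([t_1,t_2];L^1)$, with $w>0$, be classical solutions on $(t_1,t_2)$ of*

$$
\partial_tw=a(t)\Delta w,\qquad\partial_t\rho=a(t)\Delta\rho-\operatorname{div}j .
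$$

*Here $a>0$ is continuous, $j$ and $\nabla j$ are continuous, and $j$ is integrable in space and time. Suppose that $f=\rho/w$ takes values in a compact interval on which $\phi$ is smooth and convex. Then*

$$
\Big[\int\phi(f)\,w\,dx\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int\frac{\phi''(f)\,|j|^2}{4a\,w}\,dx\,dt .
$$

The following lemma is the central step.

**Lemma 5.4 (Change of clock).** *Let $v_T$ be regular and $0<t_1<t_2<T$. Let $r$ be continuous on $[t_1,t_2]$, and smooth in the interior with $r'>0$ and $r(t)>t$ there. Set $H(t)=\mathrm{KL}\big(G_{r(t)-t}*v(t)\,\|\,u(r(t))\big)$. Then*

$$
H(t_2)\le H(t_1)+\mu\int_{t_1}^{t_2}\frac{K'(t)}{r'(t)}\,dt . \tag{5.1}
$$

*Proof.* Put $\rho(t)=G_{r(t)-t}*v(t)$ and $w(t)=u(r(t))=G_{r(t)-t}*u(t)$. Both are continuous in $L^1$, and $M^{-1}\le\rho/w\le M$. Clearly $\partial_tw=r'\Delta w$. Convolving (2.4) gives $\partial_t\rho=r'\Delta\rho-\operatorname{div}j$, where

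$$
j=(1+\epsilon)\,G_{r-t}*(u\nabla h)=(1+\epsilon)\big(\nabla\rho-G_{r-t}*(sv)\big).
$$

The function $sv$ is continuous, and $|sv|\le M|\nabla u|$ is bounded locally uniformly in time. The second expression thus shows that $j$ and its spatial derivatives are continuous in the interior, so the equation holds classically.

For almost every $t$, the Cauchy–Schwarz inequality in the convolution gives

$$
\int\frac{|j|^2}{\rho}\,dx\le(1+\epsilon)^2I(t)=4\mu K'(t).
$$

In particular $j$ is integrable. Apply Lemma 5.3 with $\phi(f)=f\log f$ and $a=r'$. ∎

*Proof of Theorems 3.1 and 3.2.* In Steps 1–3, $v_T$ is regular. By data processing, $K$ is nondecreasing on $(0,T]$. Write $k(t)=K(t)-K(0^+)$.

**Step 1 (The limit and the profile).** Let $0<t_1<t<T$. Apply Lemma 5.3 to (2.4), with $\phi(f)=f\log f$ and with $w$ the heat flow issued from $v(t_1)$. The ratio $v/w$ lies in $[M^{-2},M^2]$, and we obtain

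$$
\mathrm{KL}\big(v(t)\,\|\,G_{t-t_1}*v(t_1)\big)\le\mu\,k(t).
$$

Next apply the superposition principle to (2.4), whose drift is $b=(1+\epsilon)\nabla\log h$. It yields a process with marginals $v$ such that

$$
Y_t=Y_{t_1}+\sqrt2\,B_{t-t_1}+\int_{t_1}^tb(Y_\sigma,\sigma)\,d\sigma .
$$

The sum of the first two terms has law $G_{t-t_1}*v(t_1)$. Hence

$$
W_2^2\big(v(t),G_{t-t_1}*v(t_1)\big)\le t\,(1+\epsilon)^2\int_{t_1}^tI\,d\sigma\le4\mu\,t\,k(t).
$$

It follows that $W_2(v(t),v(t_1))\le C\sqrt t$. So $v(t)$ is Cauchy in the bounded Lipschitz metric and has a narrow limit $v_0$, with $M^{-1}u_0\le v_0\le Mu_0$. Letting $t_1\to0$, lower semicontinuity gives

$$
\mathrm{KL}\big(v(t)\,\|\,G_t*v_0\big)\le\mu\,k(t),\qquad W_2^2\big(v(t),G_t*v_0\big)\le4\mu\,t\,k(t). \tag{5.2}
$$

**Step 2 (Entropy at the endpoint).** Let $0<t_1<t<T/2$. Use Lemma 5.4 on $[t_1,2t]$ with the affine clock satisfying $r(t_1)=t_1+t$ and $r(2t)=2t$.

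As $t_1\to0$, the slope of this clock tends to $1/2$. Also $G_t*v(t_1)\to G_t*v_0$ and $u(t_1+t)\to u(t)$ in $L^1$, by Scheffé's lemma. The ratios stay in $[M^{-1},M]$, so the relative entropies converge. Therefore

$$
K(0^+)\le K(2t)\le\mathrm{KL}\big(G_t*v_0\,\|\,u(t)\big)+2\mu\,k(2t).
$$

The entropy on the right is at most $K(0)$. Letting $t\to0$ gives $K(0^+)\le K(0)$, and lower semicontinuity gives the opposite inequality. Consequently,

$$
k(t)=K(t)-K(0),\qquad\Lambda(t)\le2\mu\,k(2t). \tag{5.3}
$$

**Step 3 (The power law).** Fix $\vartheta\in(0,\theta)$ and put $\beta=(1+\vartheta)/2<1$. Then $\mu\le\beta^2/\vartheta$. For $0<t_1<t<T$, use Lemma 5.4 on $[t_1,t]$ with

$$
r(\sigma)=t_1+(t-t_1)\Big(\frac{\sigma-t_1}{t-t_1}\Big)^{\beta}.
$$

This clock fixes both endpoints and satisfies $1/r'(\sigma)\le\beta^{-1}(\sigma/t)^{1-\beta}$. Define $P(t)=\int_0^t\sigma^{-\beta}k(\sigma)\,d\sigma$. Letting $t_1\to0$ and integrating by parts, we find

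$$
k(t)\le\frac\beta\vartheta\int_0^t\Big(\frac\sigma t\Big)^{1-\beta}k'(\sigma)\,d\sigma=\frac\beta\vartheta\Big(k(t)-(1-\beta)\,t^{\beta-1}P(t)\Big).
$$

Since $\beta-\vartheta=1-\beta$, this rearranges to

$$
\beta P(t)\le t^{1-\beta}k(t)=tP'(t).
$$

Thus $t^{-\beta}P(t)$ is nondecreasing and bounded by $\beta^{-1}t^{-\vartheta}k(t)$. Comparing with times close to $T$ gives

$$
P(t)\le\beta^{-1}\,t^\beta\,T^{-\vartheta}k(T),\qquad0<t<T .
$$

Let $\lambda=e^{1/\beta}$. If $\lambda t<T$, the monotonicity of $\sigma^{1-\beta}k(\sigma)$ yields

$$
\beta^{-1}t^{1-\beta}k(t)\le\int_t^{\lambda t}\sigma^{1-\beta}k(\sigma)\frac{d\sigma}\sigma\le P(\lambda t)\le e\,\beta^{-1}t^\beta\,T^{-\vartheta}k(T).
$$

That is, $k(t)\le e(t/T)^\vartheta k(T)$. If $\lambda t\ge T$, the same bound holds because $e(t/T)^\vartheta\ge e^{1-\vartheta/\beta}\ge1$.

Letting $\vartheta\uparrow\theta$ proves (3.2). Estimates (3.3)–(3.5) follow from (5.2), (5.3) and $\omega(2t)\le2\omega(t)$. Pinsker's inequality gives (3.1). Both theorems are now proved for regular $v_T$.

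**Step 4 (Arbitrary initializations).** Suppose first that $v_T=h_Tu(T)$. Let $v^n$ be the solution with the regular datum

$$
v_T^n=c_n\min\{n,\max\{h_T,1/n\}\}\,u(T),
$$

where $c_n\to1$ normalizes the mass. Then $\delta_n=\|v_T^n-v_T\|_{L^1}\to0$, and $\|v^n(t)-v(t)\|_{L^1}\le\delta_n$ for all $t$.

By lower semicontinuity of the total variation norm, the limits $v_0^n$ form a Cauchy sequence in that norm. Their limit $v_0$ is within $\delta_n$ of $v_0^n$. Hence $v(t)\to v_0$ narrowly, $v_0\ll u_0$, and the upper limit in (3.1) is at most $2\delta_n$ for every $n$. The map $v_T\mapsto v_0$ is linear and preserves order and mass.

For general $v_T$, restart at time $T/2$, where $v$ has an almost everywhere positive density. It remains to show $u_0\ll v_0$. At time $T/2$ we have $u\le nv+(u-nv)_+$, and the mass of the last term tends to zero. Hence $u_0\le nv_0+\nu_n$ with $\nu_n(\mathbb R^d)\to0$. This proves Theorem 3.1.

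**Step 5 (Finite entropy).** Let $K(T)<\infty$ and take $v^n$ as in Step 4. The bound $v_T^n\le C(u(T)+v_T)$, with $C$ independent of $n$, is preserved by the evolution, by the limit $t\to0$ and by convolution.

The quantities $K(t)$ for $0\le t\le T$, and $\mathrm{KL}(G_t*v_0\|u(t))$, are finite by data processing and lower semicontinuity. By dominated convergence, applied to density ratios that converge in measure, they are the limits of their counterparts for $v^n$. So (3.2) and (3.5) pass to the limit. Estimates (3.3) and (3.4) follow by lower semicontinuity. ∎

### 5.2. Proof of Theorem 3.5

The case $\epsilon>1$ depends on the following construction.

**Lemma 5.5 (Slow examples).** *Let $d=1$, $\epsilon>1$ and $1/\epsilon<\vartheta<1$. There are $c\in(0,1)$ and $\tau>2$, depending only on $\epsilon$ and $\vartheta$, with the following property. For every $T>\tau$ and every sufficiently large $N$, each statement below holds for some compactly supported $u_0$ and some Gaussian $v_T$ with $K(T)\le NT^\vartheta/c$.*

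(a) *For some $t\in[1/2,\tau]$, one has $\mathbb P(\operatorname{dist}(X_t,S)>c\sqrt N)>c$.*

(b) *One has $\Lambda(1)\ge cN$.*

*Proof.* **Step 1 (A potential and a reference path).** Put $\beta=(1+\vartheta)/2$ and

$$
\xi(t)=\frac{1+\epsilon}{\beta}t^\beta,\qquad\zeta(t)=\frac{\epsilon-\vartheta}{\beta}t^\beta,\qquad\kappa=\frac{(\epsilon-\vartheta)(\epsilon\vartheta-1)}{\vartheta(1+\vartheta)^2}.
$$

The condition $\vartheta>1/\epsilon$ is exactly what makes $\kappa$ positive. Let $\gamma=\frac12\min(1,\kappa)$, and define a continuous function $U$ on $[-1,\infty)$ by

$$
U(y)=\gamma y\quad(-1\le y\le0),\qquad U(\zeta(t))=\frac{\epsilon-\vartheta}{\vartheta}\,t^\vartheta\quad(t>0).
$$

On $(0,\infty)$, $U$ is a positive multiple of $y^{\vartheta/\beta}$, and $0<\vartheta/\beta<1$. Set

$$
\Psi_{x,t}(y)=\frac{(x-y)^2}{4t}+U(y).
$$

We claim that $\zeta(t)$ is the unique minimizer of $\Psi=\Psi_{\xi(t),t}$. Using $\xi-\zeta=2t^\beta$ and $U'(\zeta(t))=t^{\beta-1}$, one computes

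$$
\Psi'(\zeta)=0,\qquad\Psi''(\zeta)=\frac{\epsilon-1}{2t(\epsilon-\vartheta)}>0,
$$

$$
\Psi(0)-\Psi(\zeta)=\Big(\frac{(1+\epsilon)^2}{(1+\vartheta)^2}-\frac\epsilon\vartheta\Big)t^\vartheta=\kappa\,t^\vartheta .
$$

Since $\Psi'$ is strictly convex on $(0,\infty)$, the point $\zeta$ is the only local minimizer there. It remains to examine $[-1,0]$. If $t\le1$, then $\Psi'\le\gamma-\xi/(2t)\le\gamma-1<0$ on that interval, so $\Psi\ge\Psi(0)$. If $t\ge1$, then $\Psi\ge\Psi(0)-\gamma>\Psi(\zeta)$ there. The claim follows.

By coercivity and the implicit function theorem, $\Psi_{x,t}$ has a unique minimizer $m(x,t)$ for $(x,t)$ near the graph of $\xi$, and $m$ is smooth there. Moreover,

$$
\xi'(t)=(1+\epsilon)\,\frac{\xi(t)-m(\xi(t),t)}{2t}. \tag{5.4}
$$

**Step 2 (The data).** Choose $\tau>2$ with $\zeta(\tau)>\xi(1)+1$. For (a), let $J=(\xi(1)-\delta,\xi(1)+\delta)$, with $\delta\in(0,1)$ fixed below. For (b), let $J=\emptyset$. Put $\Sigma=[-1,\xi(T)]\setminus J$.

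Let $u_0$ be the law of $\sqrt N\,Y$, where $Y$ has density proportional to $e^{-NU}\mathbf 1_\Sigma$. Let $v_T=G_T(\cdot-\sqrt N\xi(T))$. By convexity,

$$
K(T)\le\frac{N(\xi(T)+1)^2}{4T}\le C\,N\,T^\vartheta .
$$

The process $Z_t=X_t/\sqrt N$ satisfies

$$
Z_t=Z_T+(1+\epsilon)\int_t^T\frac{m_N(Z_\sigma,\sigma)-Z_\sigma}{2\sigma}\,d\sigma+\sqrt{\frac{2\epsilon}N}\,B_{T-t}, \tag{5.5}
$$

where $m_N(x,t)$ is the mean of the density proportional to $e^{-N\Psi_{x,t}}\mathbf 1_\Sigma$.

On a thin tube around the graph of $\xi$ over $[\tau,T]$, the minimizer $m$ lies in the interior of $\Sigma$. There $m_N\to m$ uniformly, by Laplace's method. Compare (5.5) with (5.4) by Gronwall's lemma, up to the exit time from the tube. This gives

$$
\sup_{\tau\le t\le T}|Z_t-\xi(t)|\to0\quad\text{in probability as }N\to\infty . \tag{5.6}
$$

If $J=\emptyset$, the same argument applies on $[t_0,T]$ for every $t_0>0$.

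**Step 3 (Crossing the gap).** Fix a compact tube $\mathcal T$ around the graph of $\xi$ over $[1/2,\tau]$ on which $m$ is smooth and $0<m<\xi(\tau)$. Given $\eta>0$, compactness and coercivity provide $\alpha>0$ such that

$$
\Psi_{x,t}(y)\ge\Psi_{x,t}(m(x,t))+2\alpha\qquad\text{if }(x,t)\in\mathcal T,\ |y-m(x,t)|\ge\eta .
$$

For small $\delta$, independent of $T$, the set $[m-3\delta,m]\setminus J$ is contained in $\Sigma$ and has measure at least $\delta$, and $\Psi_{x,t}\le\Psi_{x,t}(m)+\alpha$ on it. Hence, on $\mathcal T$ and for large $N$,

$$
|m_N-m|\le\eta+C(T)\,\delta^{-1}e^{-\alpha N}\le2\eta .
$$

By (5.6) and Gronwall's lemma, with probability tending to one,

$$
\sup_{1/2\le t\le\tau}|Z_t-\xi(t)|\le C_0\eta ,
$$

provided $C_0\eta$ is smaller than the radius of $\mathcal T$. Here $C_0$ does not depend on $T$, $\eta$ or $\delta$.

Fix $\eta$, and then $\delta$, so small that on this event $Z_\tau$ lies to the right of $J$ and $Z_{1/2}$ lies to its left. In $\mathcal T$ the drift in (5.5) is bounded by a constant $C_1$ independent of $T$. With probability tending to one, the noise term oscillates by less than $\delta/2$.

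The path then needs time at least $\delta/(2C_1)$ to cross the middle half of $J$. During this time its distance from $\Sigma$ is at least $\delta/2$. By Fubini's theorem, for large $N$ some $t\in[1/2,\tau]$ satisfies

$$
\mathbb P\big(\operatorname{dist}(Z_t,\Sigma)\ge\delta/2\big)\ge\frac{\delta}{4C_1\tau}.
$$

This proves (a).

**Step 4 (Local imitation).** Let $J=\emptyset$. By (4.1), $W_2(v(t),v_0)\le C(T)\sqrt{Nt}$. For each fixed $t>0$ we have $Z_t\to\xi(t)$ in probability, and $\xi(0^+)=0$. Therefore $v_0$, rescaled by $N^{-1/2}$, converges narrowly to $\delta_0$.

By (3.6), $\Lambda(1)=\mathrm{KL}(\rho\|\nu)$, where

$$
\rho=v_0^{x,1}(dy)\,(G_1*v_0)(dx)=G_1(x-y)\,dx\,v_0(dy),\qquad\nu=u_0^{x,1}(dy)\,(G_1*v_0)(dx).
$$

For any $\eta>0$, the set $A=\{|x|,|y|\le\eta\sqrt N\}$ satisfies $\rho(A)\to1$.

On the other hand, $\Psi_{0,1}(-2\gamma)=-\gamma^2<0=\Psi_{0,1}(0)$. By continuity, there are $\eta,c'>0$, independent of $T$, such that $\nu(A)\le e^{-2c'N}$ for large $N$. Inequality (2.3) with $\lambda=c'N$ gives (b). ∎

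*Proof of Theorem 3.5.* **Step 1 (The case $\epsilon\le1$).** Take $u_0=G_a$ with $a\ge0$, and $v_T=G_{T+a}(\cdot-z)$ with $z\ne0$. Equation (2.1) is linear, and

$$
v(t)=G_{t+a}(\cdot-z_t),\qquad z_t=z\Big(\frac{t+a}{T+a}\Big)^{(1+\epsilon)/2},\qquad K(t)=K(T)\Big(\frac{t+a}{T+a}\Big)^\epsilon .
$$

For $a=0$ we have $v_0=\delta_0$, and

$$
K(t)-K(0)=\mathrm{KL}(v(t)\,\|\,G_t*v_0)=\frac{W_2^2(v(t),G_t*v_0)}{4t}=\Big(\frac tT\Big)^\epsilon K(T).
$$

This proves (ii), and (i) for (3.2)–(3.4). For $a>0$ we have $\Lambda(a)=\frac12K(0)=\frac12\big(\frac a{T+a}\big)^\epsilon K(T)$. Letting $a\to0$ proves (i) for (3.5).

**Step 2 (Assertion (i) for $\epsilon>1$).** Choose $1/\epsilon<\vartheta<\min(1,\theta')$. In Lemma 5.5(a), the set $A=\{\operatorname{dist}(\cdot,S)>c\sqrt N\}$ satisfies

$$
v(t)(A)>c,\qquad(G_t*v_0)(A)\le e^{-c^2N/(4\tau)},
$$

because $v_0$ is supported in $S$. By (2.3), the left side of (3.3) is at least $c'N$ for large $N$, with $c'>0$ independent of $T$.

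The bounds (5.2) extend to finite entropy by Step 5 of Section 5.1, so also $K(t)-K(0)\ge c'N/\mu$. Since $\operatorname{dist}(\cdot,S)$ is 1-Lipschitz,

$$
W_2(v(t),G_t*v_0)\ge c^{3/2}\sqrt N-\sqrt{2\tau}.
$$

Together with Lemma 5.5(b), this shows that each of the four quantities can exceed a fixed multiple of $N$. The proposed upper bounds are $O(NT^{\vartheta-\theta'})$, so they fail for large $T$.

**Step 3 (Assertion (ii) for $\epsilon>1$).** Take $\vartheta_j\downarrow1/\epsilon$, with constants $c_j,\tau_j$ from Lemma 5.5. Apply part (a) with parameters $T_j>j\tau_j$ and $N_j\ge1$, and rescale by $(x,t)\mapsto(x/\sqrt{T_j},t/T_j)$. We obtain pairs $(u_0^j,v_1^j)$ with horizon $1$, supports $S_j$, and times $t_j\le\tau_j/T_j$, such that

$$
\mathbb P\big(\operatorname{dist}(X_{t_j},S_j)>\ell_j\big)>c_j,\qquad\ell_j=c_j\sqrt{N_j/T_j}. \tag{5.7}
$$

Put $p_j=2^{-j}c_jN_j^{-1}T_j^{-\vartheta_j}$ for $j\ge1$. Put $p_0=1-\sum_{j\ge1}p_j$ and $(u_0^0,v_1^0)=(\delta_0,G_1)$.

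Suppose a measure of mass at most one is added to $p_ju_0^j$, at distance at least $R$ from $S_j$. As $R\to\infty$, the change in the score tends to zero uniformly on compact subsets of $\mathbb R\times[t_j,1]$, and uniformly in the added measure. Apply Gronwall's lemma on events where the unperturbed path is bounded. It shows that, for $R\ge R_j$, the strict inequality (5.7) persists for the perturbed process started from $v_1^j$, with $S_j$ replaced by the enlarged support.

Translate the pairs so that each $S_j$ is at distance at least $R_j$ from all the other supports. Set $u_0=\sum_jp_ju_0^j$ and $v_1=\sum_jp_jv_1^j$. Joint convexity gives $K(1)\le\sum_{j\ge1}2^{-j}=1$.

Let $A_j=\{\operatorname{dist}(\cdot,S)>\ell_j\}$ and $\lambda_j=c_j^2N_j/(8\tau_j)$. Then $v(t_j)(A_j)\ge p_jc_j$ and $(G_{t_j}*v_0)(A_j)\le e^{-2\lambda_j}$. By (2.3),

$$
\mathrm{KL}\big(v(t_j)\,\|\,G_{t_j}*v_0\big)\ge\frac{2^{-j}c_j^4}{8\tau_j}\,T_j^{-\vartheta_j}-e^{-\lambda_j}.
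$$

Choose $T_j$, and then $N_j$, so large that the right side exceeds $(\tau_j/T_j)^{\vartheta_j+1/j}\ge t_j^{\vartheta_j+1/j}$. Since $t_j\to0$, assertion (ii) follows. ∎

### 5.3. Proof of Theorem 3.7

By approximation in $L^2(u(T))$ and the $L^1$ contraction used in Section 5.1, we may assume that $h_T$ is a positive constant plus a nonnegative $C_c^\infty$ function.

Since $S$ is compact, all spatial derivatives of $s$ of order at least one are bounded, locally uniformly in $t>0$. Consider the Kolmogorov equation

$$
\partial_th=-\Delta h-(\epsilon-1)Lh,\qquad L=\Delta+s\cdot\nabla,\qquad h(T)=h_T .
$$

It has a bounded positive solution whose spatial derivatives are bounded, locally uniformly in $t>0$. The product $hu$ solves (2.2), so it equals $v$ by Lemma 5.1(ii).

Set $E(t)=\int|\nabla h|^2u$ and $Q(t)=\int(h-1)^2u$. The operator $L$ is symmetric in $L^2(u(t))$, and the Gaussian decay of $u$ justifies integration by parts. We obtain $Q'=2\epsilon E$ and

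$$
E'=\int\big(\Delta|\nabla h|^2+2\nabla h\cdot\nabla\partial_th\big)u=2\int|\nabla^2h|^2u+2(\epsilon-1)\int(Lh)^2u\ge0 .
$$

Therefore $\int_0^tE\le\frac tT\int_0^TE\le\frac{t\,Q_T}{2\epsilon T}$.

Apply Lemma 5.3 on $[t_1,t]$ with $\phi(f)=f^2$, $w=u$, $j=(1+\epsilon)u\nabla h$ and $\rho(\sigma)=v(\sigma)-G_{\sigma-t_1}*v(t_1)$. This gives

$$
\|\rho(t)\|_{L^1}^2\le\int\frac{\rho(t)^2}{u(t)}\,dx\le\frac{(1+\epsilon)^2}2\int_0^tE\le\mu\,\frac tT\,Q_T .
$$

Let $t_1\to0$. ∎

### 5.4. Proof of technical lemmas

*Proof of Lemma 5.1.* The score is the mean of $(y-x)/(2t)$ under $\pi=u_0^{x,t}$. Choose $R$ with $u_0(B_R)\ge1/2$. Two applications of Jensen's inequality give

$$
t|s|^2\le\int\frac{|x-y|^2}{4t}\,d\pi\le\log\int e^{|x-y|^2/4t}\,d\pi=-\log\int e^{-|x-y|^2/4t}\,du_0\le\frac{(|x|+R)^2}{4t}+\log2 .
$$

This is the growth bound. Integrating the first inequality against $u(t)$ gives $t\int|s|^2u\le d/2$, which completes (i).

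The drift is locally Lipschitz with linear growth, so (2.1) has a unique strong solution, which is also unique in law. A probability solution of (2.2) bounded by $Cu$ satisfies the hypothesis of the superposition principle on each $[t_0,T]$, after reversing time. It is therefore the law of that solution. This proves (ii).

Girsanov's theorem for drifts of linear growth, applied conditionally on $X_T$, gives the equivalence with Lebesgue measure. Smoothness is interior parabolic regularity. Continuity in $L^1$ follows from Scheffé's lemma. ∎

In the remaining proofs, $\chi_R$ are smooth compactly supported cutoffs increasing to $1$, with $|\nabla\chi_R|\le C/R$ and $|\Delta\chi_R|\le C/R^2$.

*Proof of Lemma 5.2.* The bounds on $h$ follow from Lemma 5.1(ii). Since $u$ and $v$ both solve (2.2), the function $F=u\,h\log h$ satisfies

$$
\partial_tF+\epsilon\Delta F-(1+\epsilon)\operatorname{div}(sF)=\epsilon\,u\,\frac{|\nabla h|^2}h .
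$$

Integrate against $\chi_R$ over $\mathbb R^d\times[t_1,t_2]$. Because $|F|\le Cu$ and $\int|s|u\le\sqrt{d/(2t)}$, the terms containing derivatives of $\chi_R$ vanish as $R\to\infty$. Monotone convergence gives $K(t_2)-K(t_1)=\epsilon\int_{t_1}^{t_2}I\,dt$. ∎

*Proof of Lemma 5.3.* For $F=w\,\phi(f)$, the chain rule gives

$$
\partial_tF-a\Delta F+\operatorname{div}\big(\phi'(f)j\big)=\phi''(f)\big(j\cdot\nabla f-aw|\nabla f|^2\big)\le\frac{\phi''(f)|j|^2}{4aw}.
$$

Integrate against $\chi_R$ over a compact subinterval of $(t_1,t_2)$. The cutoff terms vanish in the limit, since $|F|\le Cw$ and $|\phi'(f)j|\le C|j|$.

The map $(\rho,w)\mapsto w\phi(\rho/w)$ is Lipschitz on the cone where $\rho/w$ lies in the given interval. So $\int F\,dx$ is continuous on $[t_1,t_2]$, and the inequality extends to the endpoints. ∎

## 6. Conclusions and perspectives

### 6.1. Conclusions

With the exact score and positive viscosity, the generated law is asymptotically the heat flow of a reweighted copy of the data. For initializations of finite relative entropy, the discrepancy is $O(t^{\min(\epsilon,1/\epsilon)})$ in relative entropy, and no larger exponent holds for all data. By this criterion, $\epsilon=1$ is the unique best viscosity.

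### 6.2. Perspectives

- *Total variation for $\epsilon>1$.* Finite entropy gives the $L^1$ rate $t^{1/(2\epsilon)}$, while Theorem 3.7 gives $t^{1/2}$ under stronger assumptions. We have not determined the optimal $L^1$ exponent in the finite-entropy class.
- *Fixed compact data.* For $\epsilon>1$, the example in Theorem 3.5(ii) has unbounded support. We do not know the best asymptotic exponent in (3.3) for a fixed compactly supported $u_0$.
- *Learned scores and discrete time.* A version of (5.1) allowing score and discretization errors would show whether the threshold at $\epsilon=1$ persists for practical samplers.
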